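# How much better can the server sleep? — Worst-case factors for the age-energy tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Wu, Huang and Sun compared several sleep-wake strategies for a bufferless server shared by Poisson sources. We bound how much any causal strategy can improve on theirs. As in their model, the server never delays a packet while awake, sleeps at most once between services, and learns a packet's source only when service starts. Suppose that one setup costs at least as much energy as idling for one mean inter-arrival time $1/\lambda$. We prove that for every causal strategy, some Bernoulli Sleep scheme with the N-policy uses no more energy and gives every user at most twice the Age of Information (AoI), plus $4/\lambda$. With two or more sources, no strategy that forgets earlier service cycles, including Conditional Sleep, can guarantee a factor below 2. With one source, the best factor for Bernoulli Sleep is $3-\sqrt3$, and Conditional Sleep gains this factor in a limit. Finally, we compare with non-preemptive servers that request fresh packets at will. If the Poisson rates can be tuned and $N$ randomized, the best factor is 3, up to arbitrarily small slack and with no condition on the setup cost.

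## I. Introduction

### A. Motivations

A server that delivers status updates can save energy by sleeping, but its users' information grows stale in the meantime. Xu et al. [1] studied this tradeoff in a bufferless queue with Poisson sources and general processing and setup times. They derived the AoI and energy consumption rate of the Hysteresis Time (HT), Bernoulli Sleep (BS) and Conditional Sleep (CS) schemes. For one source under the N-policy, they proved that CS has the smallest AoI of the three at equal sleeping probability.

All these strategies are *regenerative*: they forget the past whenever a service starts. A general controller could track every user's age and use it to decide when to sleep and when to wake. Comparisons within the regenerative family cannot show what is lost by forgetting. We therefore ask:

- How far can a causal strategy reduce AoI without using more energy?
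- How large can the advantage of CS over BS be?
- What is gained by cooperation between the sources and the server, which [1] leaves for future research?

There are two difficulties. First, renewal analysis does not apply to strategies that use the whole history. Second, each user has its own requirement, and one choice of parameters must satisfy all users together.

### B. Key Contributions

The first three results concern the model of [1], made precise in Section III. The two guarantees among them assume that a setup costs at least as much as idling for $1/\lambda$, and they carry an additive term $4/\lambda$.

- *Lower bounds:* We bound the AoI of every causal strategy, stationary or not. One of the bounds couples the users and limits how many of them can benefit from well-timed sleep.
- *Factor 2 for multiple sources:* BS with the N-policy and source-dependent sleeping probabilities is within a factor 2 of any causal strategy, for all users at once and with no more energy. No regenerative strategy guarantees a smaller factor, whatever the processing and setup distributions are.
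- *Factor $3-\sqrt3$ for one source:* Up to the additive term, no causal strategy reduces the AoI of a tuned BS scheme by more than about 21.1%. There are systems in which CS approaches this reduction.
- *Factor 3 for cooperation:* With tuned Poisson rates and randomized $N$, BS is within a factor 3 of any non-preemptive server that requests packets at will, up to arbitrarily small slack in AoI and energy. This factor is also tight.

Section II reviews related work, and Section III gives the model. Section IV derives the performance bounds, which Section V uses to select parameters. Section VI shows that the three factors are tight, and Section VII concludes.

## II. Related Work

### A. Sleeping and Waiting in Status Update Systems

The closest work is [1], whose model and renewal analysis we use. Huang and Gong [2], [3] compare wakeup schemes under the age of synchronization and find numerically that the N-policy performs best. These papers compare specific strategies and give no guarantee against all causal ones.

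Sun et al. [4] showed that waiting after a short service can reduce AoI, and Zou et al. [5] studied deliberate waiting under Poisson arrivals. Our single-source example uses the effect found in [4].

### B. Approximation Guarantees for AoI

In slotted networks, stationary randomized scheduling is within a factor 2 of optimal when packets are generated at will [6], and within a factor 4 under random arrivals [7]. Saurav [8] proved a factor 3 for every source in a multi-source M/G/1 system. Saurav and Vaze [9] added transmission costs and obtained a factor 4 for Poisson arrivals. None of these models has a sleep state or a setup.

Our factor-3 bounds follow the idea in [6], [8] of serving sources at random with the frequencies of a given policy. We add setups, an energy budget and a matching example. The factor 2 needs a further argument, because a sleep that helps one user can hurt all the others.

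### C. Bounds from Moment Identities

Moment equations for age processes appear in [10]. Bounding all policies through second-moment identities is a method of Bertsimas, Paschalidis and Tsitsiklis [11] for multiclass queues. We apply it to products of different users' ages.

## III. System Model

### A. Queueing System

Source $i\in\{1,\dots,k\}$ generates Poisson arrivals at rate $\lambda_i>0$. We write $\lambda=\sum_i\lambda_i$, $p_i=\lambda_i/\lambda$ and $\ell=1/\lambda$. A source-$i$ packet has processing time $H_i$ with mean $h_i>0$. Let $H$ be the mixture of the $H_i$ with weights $p_i$, and let $h=\mathbf E[H]$.

Packets that arrive during processing are lost. To wake up, the server needs a setup time $U$ with mean $u>0$ and variance $\omega^2$. While asleep or in setup, it keeps only the latest arrival. Arrivals, processing times and setup times are mutually independent. Processing and setup times have finite second moments and are never interrupted.

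### B. Causal and Regenerative Strategies

Cycle $n$ runs from the $n$th service start $T(n)$ to $T(n+1)$, with $T(1)=0$. Its length is $V(n)$, and the source served is $J(n)$.

A *causal strategy* decides whether and when to sleep, and when to begin the setup, subject to three rules:

- An awake server starts an available packet at once.
- The server sleeps at most once per cycle.
- Decisions may use all past arrival, processing and setup times, the sources of packets that have entered service, and random numbers. The source of a waiting packet is unknown.

Such a server knows every user's current age. A causal strategy is *regenerative* if it applies the same rule in every cycle, using only that cycle's observations and fresh random numbers.

All strategies in [1] are regenerative. After a source-$i$ service, BS sleeps with probability $\theta_i$, CS sleeps with probability $e^{-b_iH_i}$, and HT sleeps after a timeout. The N-policy begins the setup at the $N$th arrival of the sleeping period. As in [1], a real $N\ge1$ means randomizing between the two nearest integers with mean $N$.

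### C. Information Freshness and Energy Consumption

Let $\Delta_i(t)$ be the age of user $i$, with $\Delta_i(0)=0$. Following [4], the AoI of a strategy $\pi$ is

$$\mathbf E[\Delta_i^\pi]=\limsup_{M\to\infty}\frac{\mathbf E\int_0^{T(M+1)}\Delta_i(t)\,dt}{\mathbf E[T(M+1)]}.$$

The energy consumption rate $\mathbf E[P^\pi]$ is defined in the same way. We consider only strategies with finite mean cycle lengths and finite AoI for all users.

The power is $P_B$ when processing, $P_{ID}$ when idle, $P_{ST}$ in setup and $P_{SL}$ when asleep, and $P_{SL}$ is the smallest. Subtracting it from all four, we take $P_{SL}=0$ and the others positive. Several results assume

$$P_{ST}\,u\ \ge\ P_{ID}/\lambda. \tag{1}$$

For a given server, (1) holds as soon as the total sampling rate is large enough. It holds by a wide margin in the four-source example of [1].

For a mean cycle length $v$ and an overall sleeping probability $\theta$, we use the notation in Table I. Note that $x/v=1-s$, and that (1) says that $e(\theta)$ is nondecreasing.

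| Notation | Meaning |
|---|---|
| $m_i=v/p_i$ | Mean time between services of source $i$ |
| $x=v-h-\ell$ | Mean delay that sleeping adds to a cycle |
| $s=(h+\ell)/v$ | Fraction of time not due to this delay |
| $R=\mathbf E[H^2]/(2v)$ | Mean residual processing time |
| $e(\theta)=P_Bh+P_{ID}\ell(1-\theta)+P_{ST}u\theta$ | Energy per cycle under BS or CS with the N-policy |

*Table I: Notation.*

## IV. Queueing Analysis

### A. Performance of Regenerative Strategies

We first restate the renewal analysis of [1] in a form suited to comparison.

**Proposition 1.** *Under a regenerative strategy, let $d_i=\mathbf E[V-H\mid J=i]$, and let $g$ be the mean waiting time of a served packet. Then*

$$\mathbf E[\Delta_i]=m_i-d_i+\frac{\mathbf E[V^2]}{2v}+g. \tag{2}$$

*Under BS or CS with the N-policy and sleeping probabilities $\theta_i$, put $S=u+(N-1)\ell$, $x_i=\theta_iS$ and $\bar\theta=\sum_ip_i\theta_i$. Then $v=h+\ell+\bar\theta S$, the energy consumption rate is $e(\bar\theta)/v$, and*

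$$\mathbf E[\Delta_i]\le m_i-x_i+R+s\max_jx_j+\frac{\bar\theta(S^2+\omega^2)}{2v}+\bar\theta\ell. \tag{3}$$

*Proof:* See Appendix A.

The term $-x_i$ shows that user $i$ benefits when sleep is placed right after its own packets. This placement takes a fraction $x_i/m_i$ of the server's time. The users therefore compete for a total fraction $1-s$.

### B. Lower Bounds for Causal Strategies

**Proposition 2.** *For every causal strategy $\pi$ there are $v\ge h+\ell$, $\theta\in[0,1]$ and $S_0\ge u$ such that, with $\alpha_i=\mathbf E[\Delta_i^\pi]+\ell$,*

- *(a) $\mathbf E[P^\pi]\ge e(\theta)/v$ and $x\le\theta S_0\le x+\ell$;*
- *(b) $\mathbf E[\Delta_i^\pi]\ge m_i/2+h_i$;*
- *(c) $\alpha_i\ge sm_i+R+\theta(S_0^2+\omega^2)/(2v)$;*
- *(d) $\alpha_i\ge m_i/2+R$;*
- *(e) for every set $\mathcal A$ of users,*

$$\sum_{i,j\in\mathcal A}\frac{\alpha_i+\alpha_j}{m_i+m_j}+\sum_{i\in\mathcal A}\frac{\alpha_i}{m_i}\ \ge\ |\mathcal A|^2 .$$

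*For regenerative $\pi$, $v$ and $\theta$ are the mean cycle length and the sleeping probability.*

*Proof:* See Appendix B.

Part (b) allows one user an AoI near $m_i/2$, as if its updates were periodic. Part (e) forbids this for several users together. The next lemma turns (e) into a bound on the users' total demand for sleep.

**Lemma 3.** *Let positive numbers $m_i,\alpha_i$ satisfy (e). If $0\le s<1/2$, $r\ge0$ and $\alpha_i\ge sm_i+(1-s)r$ for all $i$, then*

$$\sum_{i=1}^k\frac{(m_i+r-2\alpha_i)^+}{m_i}\le1-s.$$

*Proof:* See Appendix C.

## V. Parameter Selection for Sleep-wake Strategies

### A. Multiple Sources

**Theorem 4.** *Let $\pi$ be a causal strategy. If (1) holds, there are an integer $N$ and probabilities $\theta_1,\dots,\theta_k$ such that BS with the N-policy satisfies*

$$\mathbf E[P^{BS}]\le\mathbf E[P^\pi],\qquad \mathbf E[\Delta_i^{BS}]\le2\,\mathbf E[\Delta_i^\pi]+\frac4\lambda\quad\text{for all }i.$$

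*Without (1), the same holds for some real $N$ with the AoI bound $3\,\mathbf E[\Delta_i^\pi]+2/\lambda$.*

*Proof:* See Appendix D.

Copying the sleeping frequency and mean sleeping length of $\pi$ gives the factor 3. We reach the factor 2 with two changes. First, if the setup time is highly variable, we make sleeps longer and rarer, which costs no energy under (1). Second, each user receives the sleep it needs right after its own packets. Lemma 3 shows that these needs fit into the available time.

The theorem turns Problem P2 of [1] into a lower bound on the energy of all causal strategies.

**Corollary 5.** *Assume (1) and $H_i>0$ almost surely. Let $P^*(\tau_1,\dots,\tau_k)$ be the infimum of the energy consumption rate of CS with the N-policy subject to $\mathbf E[\Delta_i]\le\tau_i$, where $b_i=\infty$ is allowed. Every causal strategy that meets the targets $\tau_i$ consumes at least $P^*(2\tau_1+4/\lambda,\dots,2\tau_k+4/\lambda)$.*

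*Proof:* The probability $\mathbf E[e^{-b_iH_i}]$ takes every value in $[0,1]$. The proof of Theorem 4 uses only those parts of Proposition 1 that also hold for CS. ∎

### B. A Single Source

**Theorem 6.** *Let $k=1$ and assume (1). For every causal strategy $\pi$, some BS scheme with the N-policy and integer $N$ satisfies*

$$\mathbf E[P^{BS}]\le\mathbf E[P^\pi],\qquad \mathbf E[\Delta^{BS}]\le(3-\sqrt3)\,\mathbf E[\Delta^\pi]+\frac4\lambda .$$

*Proof:* See Appendix D.

This limits the advantage of CS, and of every causal refinement of it, over a tuned BS scheme.

### C. Cooperation between Sources and Server

A *cooperative strategy* is not bound by the three rules of Section III-B. Whenever the server is awake and free, it may idle, sleep, or start a fresh packet from a source of its choice. Decisions are causal, services and setups are not interrupted, and their durations are unknown in advance.

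This class dominates non-preemptive schedulers with any buffer size and any independent arrival process. A cooperative server can simulate such a scheduler and replace each packet with a fresh one.

**Theorem 7.** *For every cooperative strategy $\pi$ and every $\varepsilon>0$, there are Poisson rates $\lambda_i$, a common sleeping probability and a real $N\ge1$ such that BS with the N-policy in the bufferless system satisfies*

$$\mathbf E[P^{BS}]\le\mathbf E[P^\pi]+\varepsilon,\qquad \mathbf E[\Delta_i^{BS}]\le3\,\mathbf E[\Delta_i^\pi]+\varepsilon\quad\text{for all }i.$$

*Condition (1) is not needed.*

*Proof:* See Appendix E.

## VI. Worst-case Examples

**Theorem 8.** *The factors $2$, $3-\sqrt3$ and $3$ are tight in the following sense.*

- *(a) Fix $k\ge2$ and any distributions, powers and total rate $\lambda$ that satisfy (1). For every $c<2$ and $C\ge0$, there are a split of $\lambda$ among the sources and a causal strategy $\pi$ with this property: every regenerative strategy that uses no more energy than $\pi$ has $\mathbf E[\Delta_i]>c\,\mathbf E[\Delta_i^\pi]+C$ for some $i$.*
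- *(b) For every $c<3-\sqrt3$, there are a single-source system satisfying (1) and a CS scheme with this property: every regenerative strategy that ignores the processing time and uses no more energy has $\mathbf E[\Delta]>c\,\mathbf E[\Delta^{CS}]+4/\lambda$.*
- *(c) For every $c<3$, there are a system, a cooperative strategy $\pi$ and an $\varepsilon>0$ with this property: for all Poisson rates, every regenerative strategy with energy consumption rate at most $\mathbf E[P^\pi]+\varepsilon$ has $\mathbf E[\Delta_i]>c\,\mathbf E[\Delta_i^\pi]+\varepsilon$ for some $i$.*

*Proof:* See Appendix F.

In (a), one source is rare and the others are frequent. The rare user wants all sleep placed soon after its own packets, while the frequent users cannot tolerate long sleeps. A server with a counter satisfies both by taking many short sleeps in a row. A regenerative server cannot do so. Hence, with multiple sources, CS has the same worst-case factor as BS.

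Part (b) covers BS and HT with each wakeup scheme of [1]. In its example, CS makes the cycle length almost constant. In (c), the cooperative server wakes periodically and serves each source exactly once.

## VII. Conclusion and Future Research

Under the stated assumptions, we found the worst-case AoI factors that separate Bernoulli Sleep from more capable servers using the same energy. They are $3-\sqrt3$ for one source, 2 for several sources, and 3 against cooperative servers. The last two cannot be reduced by any regenerative design.

When (1) fails, we prove only the factor 3 and do not know the best constant. We have not tried to remove the additive term $4/\lambda$. It would also be useful to know how quickly the factor 2 falls when the server remembers a bounded number of cycles.

## Appendix A: Proof of Proposition 1

We omit the cycle index $n$ when it is clear. Let $a_i(n)$ be the time elapsed at $T(n)$ since the last earlier service start of source $i$, or since time 0 if there is none. Then $a_i(1)=0$ and

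$$a_i(n+1)=\mathbf 1\{J\ne i\}\,a_i(n)+V. \tag{4}$$

Let $A$ be the age of user $i$ just before cycle $n$, and let $G$ be the waiting time of the packet served in that cycle. The integral of $\Delta_i$ over the cycle is

$$A\,[V-\mathbf 1\{J=i\}(V-H)]+\mathbf 1\{J=i\}\,G\,(V-H)+V^2/2 .$$

Under a regenerative strategy, $(A,G)$ is independent of $(J,H,V)$. By (4), $\mathbf E[a_i(n)]\to m_i$, so $\mathbf E[A]\to m_i+g$. The mean integral thus tends to $(m_i+g)(v-p_id_i)+gp_id_i+\mathbf E[V^2]/2$. Dividing by $v$ gives (2).

Under the N-policy, $V=H+L+KZ$. Here $L$ is the time from the end of service to the next arrival, $K$ indicates a sleep, and $Z$ consists of $N-1$ inter-arrival times and a setup. We have $\mathbf E[Z]=S$. Randomizing $N$ adds at most $(N-1)\ell^2$ to the variance of $Z$, so $\mathbf E[Z^2]\le S^2+\omega^2+2\ell S$.

Given $J=j$, we have $\mathbf E[HK]\le h_j\theta_j$. This is an equality for BS, and it holds for CS because $e^{-b_jH}$ is nonincreasing in $H$. Therefore

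$$\mathbf E[V^2]\le\mathbf E[H^2]+2\ell v+2\sum_jp_j(h_j+\ell)x_j+\bar\theta(S^2+\omega^2).$$

Also $d_i=\ell+x_i$. A packet waits only after a sleep, and then for the minimum of $U$ and an exponential time of mean $\ell$, so $g\le\bar\theta\ell$. Substituting in (2) gives (3). A cycle has mean idle time $(1-\bar\theta)\ell$ and mean setup time $\bar\theta u$, which gives the energy rate. ∎

## Appendix B: Proof of Proposition 2

### 1) Averages

Write $V=H+L+X$, where $L$ is as in Appendix A and $X\ge0$. The source of a waiting packet is unknown to the strategy. Hence $(J,H,L)$ has the same law in every cycle and is independent of all $a_i(n)$.

In cycle $n$, $\Delta_i(t)\ge t-T(n)$. Finite AoI therefore gives $\sum_{n\le M}\mathbf E[V^2]=O(\sum_{n\le M}\mathbf E[V])$. By Cauchy–Schwarz, both sums are $O(M)$, and so is the expected integral of each age.

For a cycle quantity $F$, let $\langle F\rangle=\lim M^{-1}\sum_{n\le M}\mathbf E[F(n)]$. We take limits along one subsequence on which all the bounded averages below converge. Put $v=\langle V\rangle$, so that $x=\langle X\rangle$.

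### 2) Sleeping periods and energy

Let $K$ indicate a sleep in the cycle, and put $\theta=\langle K\rangle$. If $K=1$, let $W$ be the time spent asleep after the first arrival that follows the service. It is zero if the setup begins before that arrival. Put $Y=K(W+U)$. Then

$$X\le Y\le L+X.$$

If $\theta>0$, let $S_0=\langle Y\rangle/\theta\ge u$. If $\theta=0$, let $S_0=u$; then $\langle Y\rangle=0$ because $\langle Y\rangle^2\le\theta\langle Y^2\rangle$. In both cases $x\le\theta S_0\le x+\ell$. Since $U$ is independent of the history at the start of the setup, Cauchy–Schwarz gives

$$\langle Y^2\rangle=\langle K(W+u)^2\rangle+\theta\omega^2\ge\theta(S_0^2+\omega^2). \tag{5}$$

By the Poisson compensation formula, the mean idle time in a cycle is $\ell$ times the probability that an arrival finds the server idle. This probability is at least $\mathbf P(K=0)$. The average energy per cycle is thus at least $e(\theta)$, which proves (a).

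### 3) Moment identities

Let $Q_i=\mathbf 1\{J\ne i\}a_iV+V^2/2$ and $\delta_i=\langle Q_i\rangle/v$. A packet is generated no later than its service start, so

$$\int_{T(n)}^{T(n+1)}\Delta_i\,dt\ \ge\ Q_i+\mathbf 1\{J=i\}\,a_iH. \tag{6}$$

From (4), for $i\ne j$,

$$a_i(n+1)^2=\mathbf 1\{J\ne i\}a_i^2+2Q_i,$$
$$a_i(n+1)a_j(n+1)=\mathbf 1\{J\notin\{i,j\}\}a_ia_j+Q_i+Q_j .$$

The first identity gives $a_i(M+1)^2\le2\sum_{n\le M}Q_i$, so $\mathbf E[a_i(M+1)]=O(\sqrt M)$. Averaging (4) then yields $\langle a_i\rangle=m_i$. Averaging the two identities and dropping their nonnegative terminal terms yields

$$p_i\langle a_i^2\rangle\le2v\delta_i,\qquad(p_i+p_j)\langle a_ia_j\rangle\le v(\delta_i+\delta_j). \tag{7}$$

By (6), $\mathbf E[\Delta_i^\pi]\ge\delta_i+h_i$. By (7) and $\langle a_i^2\rangle\ge m_i^2$, we have $\delta_i\ge m_i/2$. This proves (b).

For (e), Cauchy–Schwarz and (7) give

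$$|\mathcal A|^2\le\Big\langle\Big(\sum_{i\in\mathcal A}\frac{a_i}{m_i}\Big)^2\Big\rangle\le\sum_{i\ne j}\frac{\delta_i+\delta_j}{m_i+m_j}+\sum_i\frac{2\delta_i}{m_i},$$

where the sums run over $\mathcal A$. Since $\delta_i\le\alpha_i$, (e) follows.

### 4) Bounds (c) and (d)

The right side of (6) equals $a_iH+\mathbf 1\{J\ne i\}a_i(L+X)+V^2/2$. The terms with $H$ and $L$ average to $m_ih+(1-p_i)m_i\ell=v(sm_i-\ell)$. Therefore

$$\alpha_i\ge sm_i+\frac1v\big\langle\mathbf 1\{J\ne i\}a_iX+V^2/2\big\rangle. \tag{8}$$

Using $V^2\ge H^2+Y^2$ and (5) in (8) proves (c).

For (d), define $\hat a_i\le a_i$ by (4) with $X$ in place of $V$. The argument of part 3) gives $\langle\hat a_i\rangle=x/p_i$ and

$$\big\langle\mathbf 1\{J\ne i\}\hat a_iX+X^2/2\big\rangle\ge\frac{p_i}2\langle\hat a_i^2\rangle\ge\frac{x^2}{2p_i}.$$

Since $V^2\ge H^2+X^2$, (8) gives $\alpha_i\ge sm_i+(1-s)^2m_i/2+R\ge m_i/2+R$. ∎

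## Appendix C: Proof of Lemma 3

Put

$$t_i=\frac{m_i+r-2\alpha_i}{m_i},\qquad z_i=\frac r{m_i},\qquad\kappa=\frac1{1-2s},\qquad\beta=\frac{1+\kappa}2 .$$

Then $2\alpha_i/m_i=1-t_i+z_i$, and the hypothesis on $\alpha_i$ becomes $z_i\le1-\kappa t_i$.

Take two users, possibly equal, with $m_i\ge m_j$. Let $w=m_i/(m_i+m_j)\ge1/2$ and $w'=1/2-(w-1/2)/\kappa\in[0,1/2]$. Since $z_i\le z_j$ and $w'\le w$,

$$wz_i+(1-w)z_j\le w'z_i+(1-w')z_j\le1-\kappa w't_i-\kappa(1-w')t_j .$$

The choice of $w'$ gives $w+\kappa w'=(1-w)+\kappa(1-w')=\beta$. Hence

$$\frac{\alpha_i+\alpha_j}{m_i+m_j}=\frac{1-wt_i-(1-w)t_j+wz_i+(1-w)z_j}2\le1-\frac\beta2(t_i+t_j).$$

For $i=j$, this reads $\alpha_i/m_i\le1-\beta t_i$.

Apply (e) to $\mathcal A=\{i:t_i>0\}$. With $q=|\mathcal A|$ and $t=\sum_{i\in\mathcal A}t_i$, we obtain

$$q^2\le(q^2-\beta qt)+(q-\beta t).$$

So $\beta t\le q/(q+1)<1$. Finally, $1/\beta=(1-2s)/(1-s)\le1-s$. ∎

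## Appendix D: Proofs of Theorems 4 and 6

Take $v,\theta,S_0$ and $\alpha_i$ from Proposition 2. We assume (1) in parts 1) to 3).

If $x=0$, we never sleep. The energy rate is $e(0)/v\le\mathbf E[P^\pi]$. Since $s=1$, (3) and Proposition 2(c) bound the AoI by $m_i+R\le\alpha_i$. Both theorems then hold, so assume $x>0$.

### 1) Choice of $N$

Let $\varphi(S)=(S^2+\omega^2)/(2S)$, $S_1=\max\{S_0,\omega\}$ and $\rho=\varphi(S_1)$. The function $\varphi$ increases for $S\ge\omega$, is minimized at $\omega$ if $\omega>0$, and has slope at most $1/2$. Thus $\rho\le\varphi(S_0)$ and $\rho\le S_1$. Proposition 2(a) and (c) give

$$\alpha_i\ge sm_i+R+(1-s)\rho. \tag{9}$$

Let $N$ be the least positive integer with $S=u+(N-1)\ell\ge S_1$. Then $S<S_1+\ell$, so $\varphi(S)\le\rho+\ell/2$. Also $x\le\theta S_0\le S$.

Choose any $x_i\in[0,S]$ with $\sum_ip_ix_i=x$, and set $\theta_i=x_i/S$. The resulting BS scheme has the same $v$ as $\pi$, and $\bar\theta=x/S\le\theta$. By (1) and Proposition 2(a), it uses no more energy than $\pi$. By (3),

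$$\mathbf E[\Delta_i^{BS}]\le m_i-x_i+R+(1-s)\rho+s\max_jx_j+\tfrac32\ell. \tag{10}$$

### 2) Choice of the sleeping probabilities in Theorem 4

It suffices to make the right side of (10) at most $2\alpha_i+\frac32\ell$.

*Case I: $x\ge\rho$ or $s\ge1/2$.* Take all $x_i=x$. We need

$$m_i+R+(1-s)(\rho-x)\le2\alpha_i .$$

This follows from Proposition 2(d) if $x\ge\rho$, and from (9) if $s\ge1/2$.

*Case II: $x<\rho$ and $s<1/2$.* Put $r=R+\rho$ and $y_i=(m_i+r-2\alpha_i)^+$. Proposition 2(d) gives $y_i\le\rho$. By (9), Lemma 3 applies, so

$$\sum_ip_iy_i=v\sum_i\frac{y_i}{m_i}\le v(1-s)=x<\rho .$$

We can therefore choose $x_i\in[y_i,\rho]\subseteq[0,S]$ with $\sum_ip_ix_i=x$. The right side of (10) is then at most $m_i+r-y_i+\frac32\ell\le2\alpha_i+\frac32\ell$.

### 3) Theorem 6

For $k=1$, take $x_1=x$. Then $m_1-x_1=sm_1$, so (9) and (10) give

$$\mathbf E[\Delta^{BS}]\le\alpha_1+sx+\tfrac32\ell\le\mathbf E[\Delta^\pi]+h(1-h/v)+\tfrac72\ell .$$

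For every real $y$,

$$(2-\sqrt3)\big(y+\tfrac12\big)-y(1-y)=\Big(y-\tfrac{\sqrt3-1}2\Big)^2\ge0. \tag{11}$$

Taking $y=h/v$ and using Proposition 2(b), we get $h(1-h/v)\le(2-\sqrt3)\,\mathbf E[\Delta^\pi]$. This proves Theorem 6.

### 4) Theorem 4 without (1)

Take all $\theta_i=\theta$ and the real $N$ for which $S=S_0$. By Proposition 2(a), the mean cycle length lies in $[v,v+\ell]$, and the energy rate is at most $\mathbf E[P^\pi]$. We use (3), then Proposition 2(c) with $sm_i\ge\ell/p_i$, and then Proposition 2(b):

$$\mathbf E[\Delta_i^{BS}]\le m_i+\frac\ell{p_i}+R+\frac{\theta(S_0^2+\omega^2)}{2v}+\ell\le m_i+\alpha_i+\ell\le3\,\mathbf E[\Delta_i^\pi]+2\ell .\qquad∎$$

## Appendix E: Proof of Theorem 7

### 1) Lower bound

Define cycles and averages as in Appendix B, whose boundedness argument still applies. Let $p_i=\langle\mathbf 1\{J=i\}\rangle$, and define $h$, $m_i$ and $R$ from these $p_i$ and $v=\langle V\rangle$.

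Call a sleep together with its setup a *down period*. Per cycle, let $\iota$ be the average idle time, $\nu$ the average number of down periods, and $y$ their average total length. Then $v=h+\iota+y$, $y\ge\nu u$, and

$$\mathbf E[P^\pi]\ge(P_Bh+P_{ID}\iota+P_{ST}u\nu)/v .$$

As in (5), the average sum of squared down periods is at least $y^2/\nu+\nu\omega^2$. If $\nu=0$, then $y=0$ and we read this expression as zero.

Cut $[0,T(M+1)]$ at the service starts of source $i$. Along the subsequence, the expected number of intervals is $(p_i+o(1))M$. An interval of length $I$ contributes at least $I^2/2$ to the integral of $\Delta_i$. By Cauchy–Schwarz, finite AoI forces $p_i>0$.

If the interval contains idle time $Z\in[0,I]$, then

$$3I^2-4m_iI+2m_i^2\ \ge\ (I-Z)^2+\tfrac45m_iZ. \tag{12}$$

Indeed, the left side minus the right side is at least $2(I-m_i)^2+IZ-\frac45m_iZ$. This expression is affine in $Z$ and nonnegative at $Z=0$. At $Z=I$ it equals $3I^2-\frac{24}5m_iI+2m_i^2$, which has negative discriminant.

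The term $(I-Z)^2$ is at least the sum of the squared processing times and squared down periods in the interval. Summing (12), averaging, dividing by $2v$ and using $m_i\ge v$, we obtain

$$3\,\mathbf E[\Delta_i^\pi]\ge m_i+R+\frac{y^2/\nu+\nu\omega^2}{2v}+\frac25\iota. \tag{13}$$

### 2) Construction

Use rates $\lambda_i=p_i/\ell$ and the common sleeping probability $\theta=\min\{1,\nu\}$. The value of $S$ is irrelevant if $\nu=0$.

*Case I: $\iota>0$ and $\nu<2/5$.* Take $\ell=\iota$ and $S=y/\nu\ge u$. The mean cycle length is $v$, and the energy rate is at most $\mathbf E[P^\pi]$. Since $\theta\ell\le\frac25\iota$, the bound (3) is at most the right side of (13).

*Case II: $\iota=0$ or $\nu\ge2/5$.* Put $x=y+\iota$, take $S=x/\theta\ge u$, and let $\ell\to0$. The energy rate tends to $(P_Bh+P_{ST}u\theta)/v\le\mathbf E[P^\pi]$. If $\nu=0$, the bound (3) tends to $m_i+R$, and we are done. Otherwise it tends to

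$$m_i+R+\frac{x^2/\theta-2x^2+\theta\omega^2}{2v}.$$

By (13), it suffices to show that $x^2/\theta-2x^2\le y^2/\nu+\frac45\iota v$.

This is immediate if $\nu\ge1/2$. It is also immediate if $\nu<1/2$ and $\iota=0$, since then $\theta=\nu$ and $x=y$. In the remaining case $\theta=\nu\ge2/5$, and

$$\frac{x^2-y^2}\nu\le\frac52(x^2-y^2)\le2x^2+\frac45x(x-y)\le2x^2+\frac45\iota v .$$

The middle inequality is $3x^2-8xy+25y^2\ge0$. Taking $\ell$ small enough completes the proof. ∎

## Appendix F: Proof of Theorem 8

### 1) Part (a)

Choose the time unit so that $\ell=1$, and let $n$ be a large integer. Set $p_k=n^{-2}$, and split the remaining probability equally among the other sources.

Strategy $\pi$ uses the N-policy with $N=n^2$. It sleeps right after a service if and only if source $k$ was served in that cycle or in one of the $n-1$ preceding cycles. As $n\to\infty$,

$$\theta=1-(1-n^{-2})^n\sim1/n,\qquad S\sim n^2,\qquad v\sim n,\qquad m_k\sim n^3 .$$

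Its energy rate is $e(\theta)/v=(1+o(1))\,e(0)/v$.

*User $k$ under $\pi$.* The intervals $I$ between service starts of source $k$ are i.i.d., and each is independent of the waiting time of the packet that starts it. Each interval has a geometric number of cycles with mean $n^2$, and at most $n$ sleeps. Minkowski's inequality gives $\|I\|_2\le(1+o(1))n^3$. Since $\mathbf E[I]=m_k$, the renewal formula of [1] gives

$$\mathbf E[\Delta_k^\pi]=\frac{\mathbf E[I^2]}{2\mathbf E[I]}+O(1)\le\big(\tfrac12+o(1)\big)n^3 .$$

*Users $i<k$ under $\pi$.* The age $A$ just before a cycle consists of one waiting time and a geometric number of cycles with bounded mean. Given the sequence of sources, each cycle has $L^2$ norm $O(n^2)$. Thus $\|A\|_2=O(n^2)$.

In steady state, $\mathbf E[V^2]=O(\theta n^4)=O(n^3)$. The mean age integral per cycle is at most $\|A\|_2\|V\|_2+\mathbf E[V^2]/2=O(n^{7/2})$. Hence $\mathbf E[\Delta_i^\pi]=O(n^{5/2})$.

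*Regenerative strategies.* Take one that uses no more energy than $\pi$, and mark its quantities with primes. By Proposition 2(a) and (1), its energy rate is at least $e(0)/v'$. So $m_k'\ge(1-o(1))n^3$.

Put $y=d_k'/m_k'$. We have $\mathbf E[V'^2]\ge p_kd_k'^2$ and $d_1'\le m_1'$, so (2) gives

$$\mathbf E[\Delta_1']\ge y^2m_k'/2,\qquad\mathbf E[\Delta_k']\ge(1-y)m_k' .$$

If $\mathbf E[\Delta_1']\le c\,\mathbf E[\Delta_1^\pi]+C$, then $y=O(n^{-1/4})$, uniformly over the strategy. It follows that $\mathbf E[\Delta_k']\ge(1-o(1))n^3$. For large $n$, this exceeds $c\,\mathbf E[\Delta_k^\pi]+C$.

### 2) Part (b)

Let $y=(\sqrt3-1)/2$. Let $H=1$ with probability $y$ and $H=0$ otherwise, and let $U=1$. Take $\lambda=1/\eta$, $P_B=1$ and $P_{ID}=P_{ST}=\eta$, with $\eta\to0$. Condition (1) holds.

Under CS with $b=1/\eta$ and $N=1$, the cycle length tends to 1 in $L^2$. The energy rate tends to $y$, and by (2) the AoI tends to $y+1/2$.

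Now take a regenerative strategy whose off period $V-H$ is independent of $H$, and let $d$ be its mean. The energy rate is at least $y/(y+d)$. To use no more energy than CS, the strategy needs $d\ge1-y-o(1)$.

The off period is at least 1 when the server sleeps, and it equals $L$ otherwise. Its second moment is thus at least $d-\eta$. By (2), the AoI is at least

$$y+\frac{y+2yd+d-\eta}{2(y+d)}\ \ge\ y+\frac12+y(1-y)-o(1).$$

By (11), the right side is $(3-\sqrt3)(y+1/2)-o(1)$. Since $4/\lambda\to0$, the claim follows.

### 3) Part (c)

Let $k$ be large and $\eta=k^{-3}$. Take $H_i=U=\eta$, $P_B=P_{ID}=1/\eta$ and $P_{ST}=k/(2\eta)$. A service then costs 1 and a setup costs $k/2$.

In each unit of time, $\pi$ serves every source once, sleeps, and sets up. Every user has AoI $1/2+\eta$, and the energy rate is $3k/2$.

Take any Poisson rates and any regenerative strategy with energy rate at most $3k/2+1$. Let $a=1/(kv)$, and let $f=\theta/v$ be the number of setups per unit time. The energy constraint gives

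$$a+f/2\le3/2+1/k .$$

It also implies that the server is processing or idle for a fraction at most $\eta(3k/2+1)=o(1)$ of the time. The time asleep or in setup therefore has mean $(1-o(1))v$ per cycle, and it is nonzero with probability $\theta$. By Cauchy–Schwarz, $\mathbf E[V^2]/(2v)\ge(1-o(1))/(2f)$.

Next, $\sum_ip_i(m_i-d_i)\ge(k-1)v=(1-1/k)/a$. Averaging (2) with weights $p_i$ and applying Cauchy–Schwarz again gives

$$\max_i\mathbf E[\Delta_i]\ge(1-o(1))\Big(\frac1a+\frac1{2f}\Big)\ge(1-o(1))\frac{(3/2)^2}{a+f/2}\ge\frac32-o(1).$$

For large $k$ and small $\varepsilon$, this exceeds $c(1/2+\eta)+\varepsilon$. ∎
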